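# Tight Bounds for Constant-Rate SVRG under Bounded Nonconvexity, and a Limit on Retuning Natasha

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an average of $n$ functions, each $L$-smooth, whose Hessian is at least $-\sigma\mathbf I$ and whose initial optimality gap is $\Delta$. The paper that introduced `Natasha1` left open whether plain SVRG benefits from $\sigma\ll L$.

We settle this for SVRG with a constant learning rate and epochs of $n$ to $2n$ steps, for large even $n$ and small $\varepsilon$. The output is an iterate whose index is independent of the sampled components, and it must satisfy $\mathbb E\|\nabla f\|^2\le\varepsilon^2$. With deterministic epoch lengths, the optimal complexity is $\Theta\big((\min\{n^{2/3}L,n\sigma\}+n^{4/7}L)\Delta/\varepsilon^2\big)$. With random epoch lengths, it is $\Theta\big((n^{2/3}(L^2\sigma)^{1/3}+n^{4/7}L)\Delta/\varepsilon^2\big)$.

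For $\sigma\ge L/\sqrt n$, we also show that the rate of `Natasha1` cannot be improved by any number of sub-epochs or any predetermined learning rates up to $1/(L\sqrt n)$.

## 1 Introduction

This paper concerns the unconstrained problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\}.\tag{1.1}$$

Each $f_i$ is $L$-smooth, and $f(x_0)-\inf f\le\Delta$. The average $f$ is *$\sigma$-nonconvex* for some $\sigma\in[0,L]$, meaning that $f+\frac\sigma2\|\cdot\|^2$ is convex. As in Allen-Zhu [1], the goal is a point with $\mathbb E\|\nabla f(x^{\sf out})\|^2\le\varepsilon^2$.

### 1.1 SVRG and Bounded Nonconvexity

SVRG [2] groups its iterations into epochs. The first point $\widetilde x$ of an epoch is its *snapshot*. Each step draws a fresh uniform index $i$ and sets

$$x_{t+1}=x_t-\alpha\big(\nabla f_i(x_t)-\nabla f_i(\widetilde x)+\nabla f(\widetilde x)\big).\tag{1.2}$$

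`Natasha1` [1] modifies this in two ways.

- It splits epochs into sub-epochs, and adds to the gradient estimator a *retraction* $2\sigma(x_t-\widehat x)$ toward the first point $\widehat x$ of the sub-epoch. The next sub-epoch starts at a random iterate of the current one.
- It ends with a *proximal solve*, which minimizes $f(y)+\sigma\|y-\widehat x\|^2$ for a random $\widehat x$.

Its guarantee improves as $\sigma$ decreases, while the standard guarantee for SVRG does not. Section 1.3 of [1] leaves open whether SVRG itself can exploit $\sigma$. If it can, the modifications might be unnecessary. One can also ask whether a different tuning would extract more from $\sigma$.

### 1.2 Known Results

We omit additive $\widetilde O(n)$ terms.

- SVRG uses $O(n^{2/3}L\Delta/\varepsilon^2)$ gradients [3, 4].
- `Natasha1` uses $O(n^{2/3}(L^2\sigma)^{1/3}\Delta/\varepsilon^2)$ gradients when $\sigma\ge L/\sqrt n$. For smaller $\sigma$, repeatSVRG uses $\widetilde O(n^{3/4}\sqrt{L\sigma}\,\Delta/\varepsilon^2)$ (see [1]).
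- SPIDER and PAGE replace the estimator in (1.2) by a recursive one and use $O(\sqrt nL\Delta/\varepsilon^2)$ gradients [5, 6].
- Zhou and Gu [7] prove $\Omega(\min\{n^{3/4}\sqrt{L\sigma},\sqrt nL\}\Delta/\varepsilon^2)$ for linear-span methods under average smoothness. For $\sigma=L$, Peng, Tang and Jia [8] prove $\Omega(\sqrt nL\Delta/\varepsilon^2)$ for all randomized methods and individually smooth components.

Because of SPIDER, no general oracle lower bound can exceed $\sqrt nL\Delta/\varepsilon^2$. The questions above lie beyond that level, so they require lower bounds for the algorithms themselves.

### 1.3 Our New Results

Throughout, $n$ is even and larger than an absolute constant, and $L\Delta/\varepsilon^2\ge C_0\sqrt n$ for a large absolute constant $C_0$.

Let SVRG use any constant learning rate, any epoch lengths in $[n,2n]$, and any output index, all chosen independently of the sampled components. We prove that its best complexity is

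$$\Theta\Big(\big(\min\{n^{2/3}L,\,n\sigma\}+n^{4/7}L\big)\frac{\Delta}{\varepsilon^2}\Big)\qquad\text{with deterministic epoch lengths,}$$

$$\Theta\Big(\big(n^{2/3}(L^2\sigma)^{1/3}+n^{4/7}L\big)\frac{\Delta}{\varepsilon^2}\Big)\qquad\text{with random epoch lengths.}$$

The table gives the coefficient of $\Delta/\varepsilon^2$ when $L=1$.

| range of $\sigma$ | SVRG, deterministic lengths | SVRG, random lengths | `Natasha1` |
|---|---|---|---|
| $[n^{-2/7},1]$ | $n^{2/3}$ | $n^{2/3}\sigma^{1/3}$ | $n^{2/3}\sigma^{1/3}$ |
| $[n^{-1/3},n^{-2/7}]$ | $n^{2/3}$ | $n^{4/7}$ | $n^{2/3}\sigma^{1/3}$ |
| $[n^{-3/7},n^{-1/3}]$ | $n\sigma$ | $n^{4/7}$ | $n^{2/3}\sigma^{1/3}$ |
| $[n^{-1/2},n^{-3/7}]$ | $n^{4/7}$ | $n^{4/7}$ | $n^{2/3}\sigma^{1/3}$ |

So SVRG does exploit $\sigma$, but the gain stops at $n^{4/7}$, even when $f$ is a convex quadratic in three variables. `Natasha1` beats SVRG with deterministic lengths by a factor of up to $n^{1/9}$. Randomizing the lengths alone gains a factor of up to $n^{2/21}$.

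### 1.4 Our Extensions

Two further results hold for all $\sigma\ge L/\sqrt n$.

- **The retraction can be dropped.** Plain SVRG followed by the proximal solve attains the rate of `Natasha1` (Corollary 4.1).
- **Retuning does not improve that rate.** This holds for SVRG and for `Natasha1`, with any sub-epochs and any predetermined sequence of learning rates in $[0,1/(L\sqrt n)]$. It holds even for the best retained iterate, for averages, and after the proximal solve (Theorem 2).

*Remark 1.1.* The $n^{4/7}L$ and $n\sigma$ lower bounds concern the mean-square criterion at a single iterate. They do not apply after post-processing, as Corollary 4.1 shows.

### 1.5 Our Techniques

**Upper bounds.** We track a Moreau envelope, following Davis and Drusvyatskiy [9]. Its gradient stays small at learning rates for which noise keeps $\nabla f$ large during most of an epoch. The noise vanishes at each snapshot, however, and we show that a short *quiet window* follows in which $\nabla f$ is small too. The output is taken from this window.

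**Lower bounds.** We use three constructions.

- A *cascade* stores noise in a slow coordinate, whose relaxation after the snapshot creates new noise in a fast coordinate. This closes the quiet window and gives the exponent $4/7$.
- A *timer* releases a coordinate from near a local maximum at each snapshot. It needs predictable epoch lengths.
- A *brake* flattens parts of a long slope whenever the noise is large. Progress then stalls until the next snapshot.

## 2 Preliminaries

We write $A\lesssim B$ for $A\le CB$ with an absolute constant $C$, and $\mathbb E_t$ for expectation given the first $t$ steps. Replacing $f_i(x)$ by $\frac L{\varepsilon^2}f_i(\varepsilon x/L)$, **we assume $L=\varepsilon=1$ in all lemmas and proofs.** Thus $\sigma\le1$ and $\Delta\ge C_0\sqrt n$.

**Definition 2.1.** A *configuration* of SVRG consists of a number $\alpha>0$, a sequence of epoch lengths in $\{n,\dots,2n\}$, and an output index $t_{\sf out}$. The lengths and $t_{\sf out}$ may be jointly random, but they are independent of the sampled components. The configuration depends on the instance only through $n,L,\sigma,\Delta,\varepsilon$.

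A configuration *succeeds* if $\mathbb E\|\nabla f(x_{t_{\sf out}})\|^2\le\varepsilon^2$ on every instance of (1.1). Let $T_{\rm rand}$ be the infimum of $\mathbb E\,t_{\sf out}$ over successful configurations. Define $T_{\rm det}$ likewise with deterministic epoch lengths.

Computing $x_t$ takes between $t$ and $3t+n$ component gradients, so these quantities measure gradient complexity.

The estimator in (1.2) is unbiased, and its conditional variance is at most $\|x_t-\widetilde x\|^2$. Let $\Phi(x)=x-\alpha\nabla f(x)$ be the noiseless step.

**Fact 2.2.** *Let $\alpha\le1/4$ and $\beta\ge1/2$. Put $q=\nabla f(x)-\nabla f(y)+\sigma(x-y)$ and $B(x,y)=\langle q,x-y\rangle\ge0$. Then*
$$\|\beta(x-y)-\alpha q\|^2\le\beta^2\|x-y\|^2-\tfrac\alpha2B(x,y).$$
*In particular, $\|\Phi(x)-\Phi(y)\|^2\le(1+\alpha\sigma)^2\|x-y\|^2-\frac\alpha2B(x,y)$.*

*Proof.* The function $f+\frac\sigma2\|\cdot\|^2$ is convex and $2$-smooth, so $\|q\|^2\le2B(x,y)$. Expand the square. ∎

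For $\mu>0$ with $\sigma\mu\le1/4$, let $f_\mu(x)=\min_y\{f(y)+\frac1{2\mu}\|y-x\|^2\}$, with minimizer $P_\mu(x)$. Put
$$g_\mu(x)=\frac{x-P_\mu(x)}\mu=\nabla f(P_\mu(x)).$$
The minimized function is $\frac3{4\mu}$-strongly convex. Bounding $\|P_\mu(x)-u\|$ through its gradient at $u$ gives
$$\|g_\mu(x)\|\le3\big(\|\nabla f(u)\|+\|x-u\|/\mu\big)\qquad\text{for all }u.\tag{2.1}$$

Finally, fix a nondecreasing $C^2$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\theta'\le2$ and $|\theta''|\le6$.

## 3 Upper Bounds: Analysis of the Epochs

Fix a number $h\in[n^{1/3},\sqrt n]$ with $\sigma h^3\le n$. For a small absolute constant $c$, set
$$\alpha=\frac{ch}n,\qquad H=\alpha n,\qquad\tau=\lceil h^2\rceil,\qquad\mu=\alpha\tau.\tag{3.1}$$
Then $\tau\le n$, $H^2\le c^2\tau$, and $\sigma\mu\le2c\le1/4$. The implied constants in this section do not depend on $c$.

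**Notations.** We condition on the epoch lengths.

- Let $G_t^2=\mathbb E\|g_\mu(x_t)\|^2$, and let $\Gamma_k$ be the sum of $G_t^2$ over epoch $k$.
- Let $V_t=\mathbb E\|x_t-\widetilde x\|^2$, and let $\overline V_k$ be its maximum over epoch $k$.

Epochs are numbered from $0$, and $\Gamma_{-1}=\overline V_{-1}=0$.

### 3.1 Variance Upper Bound

**Lemma 3.1.** *Let $\nu\ge\alpha$, $\sigma\nu\le1/4$, and $u=P_\nu(x_s)$. For $s\le t\le s+4\nu/\alpha$,*
$$\mathbb E\|x_t-u\|^2+\mathbb E\|x_t-x_s\|^2\lesssim\nu^2\,\mathbb E\|g_\nu(x_s)\|^2+\alpha^2\sum_{r=s}^{t-1}V_r.$$

*Proof.* Fact 2.2 gives $\|\Phi(x)-u\|\le(1+\alpha\sigma)\|x-u\|+\alpha\|\nabla f(u)\|$. By Young's inequality,
$$\mathbb E\|x_{r+1}-u\|^2\le(1+\alpha/\nu)^3\,\mathbb E\|x_r-u\|^2+2\alpha\nu\,\mathbb E\|\nabla f(u)\|^2+\alpha^2V_r.$$
Iterate, starting from $x_s-u=\nu\nabla f(u)=\nu g_\nu(x_s)$. ∎

**Lemma 3.2.** *We have $\sum_k\Gamma_k\lesssim\Delta/\alpha$ and $\sum_k\overline V_k\lesssim H\Delta$.*

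*Proof.* It suffices to bound the sums over any finite initial set of epochs.

Let $y=P_\mu(x_t)$ and $\beta=1+\alpha\sigma-\alpha/\mu\in[\frac12,1-\frac3{4\tau}]$. In the notation of Fact 2.2, $\Phi(x_t)-y=\beta(x_t-y)-\alpha q$. Using $y$ as a candidate in the definition of $f_\mu(x_{t+1})$ gives
$$\mathbb Ef_\mu(x_{t+1})\le\mathbb Ef_\mu(x_t)-\tfrac{3\alpha}8G_t^2+\tfrac{\alpha^2}{2\mu}V_t.$$
Since $\inf f\le f_\mu\le f$, summing yields
$$\alpha\sum_k\Gamma_k\lesssim\Delta+\frac H\tau\sum_k\overline V_k.\tag{3.2}$$

Next fix $j\in\{0,\dots,\tau-1\}$, and cut the time axis at $0$ and at the times congruent to $j$ modulo $\tau$. The interval from the snapshot of epoch $k$ to a time $t$ in that epoch meets $O(n/\tau)$ pieces, each starting in epoch $k-1$ or $k$. Apply Lemma 3.1 on each piece up to time $t$, combine the pieces by Cauchy–Schwarz, and average over $j$. This gives
$$\overline V_k\lesssim\frac n\tau\Big(\frac{\mu^2}\tau(\Gamma_{k-1}+\Gamma_k)+\alpha^2n(\overline V_{k-1}+\overline V_k)+\mu^2G_0^2\,\mathbf 1_{k=0}\Big).$$
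Also $\frac\mu2G_0^2=f_\mu(x_0)-f(P_\mu(x_0))\le\Delta$. Therefore
$$\sum_k\overline V_k\lesssim H\alpha\sum_k\Gamma_k+\frac{H^2}\tau\sum_k\overline V_k+H\Delta\overset{①}{\lesssim}H\Delta+c^2\sum_k\overline V_k,$$
where ① follows from (3.2) and $H^2\le c^2\tau$. For small $c$ the last term is absorbed on the left. Substituting into (3.2) completes the proof. ∎

### 3.2 Analysis for the Quiet Window

**Lemma 3.3.** *If $h\le n^{3/7}$ and $x_s$ is a snapshot, then*
$$\frac1\tau\sum_{t=s+\tau}^{s+2\tau-1}\mathbb E\|\nabla f(x_t)\|^2\lesssim G_s^2.$$

*Proof.* Here $\tau\le n/8$, $\alpha^2\tau\le2c^2$, and $\alpha\mu^2\le4c^3h^7/n^3\le1$. Let $u=P_\mu(x_s)$, $R_t=\mathbb E\|x_t-u\|^2$, and $F_t=\mathbb Ef(x_t)$. Since $x_s$ is the snapshot, the variance sum in Lemma 3.1 can be absorbed. Hence $V_t,R_t\lesssim\mu^2G_s^2$ for $s\le t\le s+2\tau$.

Smoothness gives
$$F_{t+1}\le F_t-\tfrac\alpha2\mathbb E\|\nabla f(x_t)\|^2+\tfrac{\alpha^2}2V_t.\tag{3.3}$$
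Bounded nonconvexity gives $f(x_t)-f(u)\le\langle\nabla f(x_t),x_t-u\rangle+\frac\sigma2\|x_t-u\|^2$. Expanding $R_{t+1}$ and adding (3.3), we obtain
$$F_{t+1}-\mathbb Ef(u)\le\frac{R_t-R_{t+1}}{2\alpha}+\frac\sigma2R_t+\alpha V_t.$$
Averaging over $\tau$ steps produces a time $t'\in(s,s+\tau]$ with $F_{t'}\le\mathbb Ef(u)+O(\mu G_s^2)$.

The quadratic lower bound on $f$ at $u$ gives $F_{s+2\tau}\ge\mathbb Ef(u)-O(\mu G_s^2)$. Summing (3.3) from $t'$ onward now yields
$$\alpha\sum_{t=s+\tau}^{s+2\tau-1}\mathbb E\|\nabla f(x_t)\|^2\lesssim\mu G_s^2\,(1+\alpha\mu^2).$$
Divide by $\mu=\alpha\tau$. ∎

### 3.3 Analysis for the End of an Epoch

Lemma 3.2 controls $G_t$ at a typical time, whereas Lemma 3.3 needs it at a snapshot. The next lemma bridges the two when $\sigma$ is small.

**Lemma 3.4.** *Suppose $h\le n^{3/7}$ and $\sigma h\le1$. If epoch $k$ has length $n$ and the next snapshot is $x_{t^*}$, then $G_{t^*}^2\lesssim\Gamma_k/n+\overline V_k/\tau$.*

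*Proof.* We construct times $s_0<s_1<\cdots$ approaching $t^*$, together with scales $\mu_j$. Write
$$\lambda_j=\alpha(t^*-s_j),\qquad E_j^2=\mathbb E\|g_{\mu_j}(x_{s_j})\|^2.$$
Take $\mu_0=\mu$, and choose $s_0$ in the first half of the epoch with $E_0^2\le2\Gamma_k/n$. Then $4\mu<\lambda_0\le H$, and $\sigma H\le c$.

Suppose $\lambda_j>4\mu$. Run noiseless steps $u_{t+1}=\Phi(u_t)$ from $u_{s_j}=P_{\mu_j}(x_{s_j})$. Since $\Phi$ is $(1+\alpha\sigma)$-Lipschitz, comparing consecutive steps shows that
$$\|\nabla f(u_t)\|\le e^{\sigma\lambda_j}\|g_{\mu_j}(x_{s_j})\|\qquad(s_j\le t\le t^*).$$
Fact 2.2 also gives
$$\mathbb E\|x_{t+1}-u_{t+1}\|^2\le(1+\alpha\sigma)^2\,\mathbb E\|x_t-u_t\|^2-\tfrac\alpha2\mathbb EB(x_t,u_t)+\alpha^2\overline V_k.$$
Thus both $\max_t\mathbb E\|x_t-u_t\|^2$ and $\alpha\sum_t\mathbb EB(x_t,u_t)$ are $O(\mu_j^2E_j^2+\alpha\lambda_j\overline V_k)$, where $t$ ranges over $[s_j,t^*)$.

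Let $D_t=B(x_t,u_t)+\sigma\|x_t-u_t\|^2$. By averaging, we can choose $s_{j+1}$ with
$$\lambda_{j+1}\in[\lambda_j/4,\lambda_j/2]\qquad\text{and}\qquad\mathbb ED_{s_{j+1}}\lesssim\mu_j^2E_j^2/\lambda_j+\alpha\overline V_k.$$
Set $\nu=\mu_{j+1}=\sqrt{\mu\lambda_{j+1}}\le\lambda_j$.

Write $x,u,D$ for the values at time $s_{j+1}$, and let $y=P_\nu(x)$ and $g=g_\nu(x)$. Then
$$\nu\|g\|^2-\tfrac{\sigma\nu^2}2\|g\|^2\overset{①}\le f(x)-f(y)\overset{②}\le\nu\langle\nabla f(u),g\rangle+B(x,u)+\tfrac\sigma2\|y-u\|^2.$$
Step ① is the quadratic lower bound at $y$. Step ② combines the quadratic lower bound at $u$ with $f(x)\le f(u)+\langle\nabla f(u),x-u\rangle+B(x,u)$.

Since $\|y-u\|^2\le2\nu^2\|g\|^2+2\|x-u\|^2$, solving for $\|g\|$ gives
$$\|g\|\le(1+O(\sigma\nu))\|\nabla f(u)\|+O\big(\sqrt{D/\nu}\big).$$
Take $L^2$ norms, and use $\mu_j\le\sqrt{\mu\lambda_j}\le2\nu$:
$$E_{j+1}\le\Big(1+C\sigma\lambda_j+C(\mu/\lambda_j)^{1/4}\Big)E_j+C(\mu/\lambda_j)^{1/4}\sqrt{\overline V_k/\tau}.$$

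Stop at the first $J$ with $\lambda_J\le4\mu$. The $\lambda_j$ decrease geometrically, so $\sum_{j<J}\sigma\lambda_j$ and $\sum_{j<J}(\mu/\lambda_j)^{1/4}$ are $O(1)$. Hence $E_J^2\lesssim E_0^2+\overline V_k/\tau$.

Finally, $\mu\le\mu_J\le2\mu$. Apply Lemma 3.1 from $s_J$ to $t^*$ with $u=P_{\mu_J}(x_{s_J})$, and then apply (2.1). This gives $G_{t^*}^2\lesssim E_J^2+\overline V_k/\tau$. ∎

## 4 Upper Bounds: Final Theorem

> **Theorem 1.** *For large even $n$, $0\le\sigma\le L$, and $L\Delta/\varepsilon^2\ge C_0\sqrt n$,*
> $$T_{\rm rand}\lesssim\big(n^{2/3}(L^2\sigma)^{1/3}+n^{4/7}L\big)\frac\Delta{\varepsilon^2},\qquad T_{\rm det}\lesssim\big(\min\{n^{2/3}L,n\sigma\}+n^{4/7}L\big)\frac\Delta{\varepsilon^2}.$$

*Proof.* Use the parameters (3.1), and let $S=\lceil C\Delta/H\rceil$ for a large constant $C$. Each configuration below has $\mathbb E\,t_{\sf out}\lesssim nS\lesssim n\Delta/h$, which is the stated bound.

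*Random lengths.* Take $h=\min\{(n/\sigma)^{1/3},n^{3/7}\}$, and draw the lengths independently and uniformly from $\{n,\dots,2n\}$. Whenever an epoch of length at most $3n/2$ ends, accept the new snapshot with probability $1/S$. If $x_s$ is the first accepted snapshot, choose $t_{\sf out}$ uniformly in $[s+\tau,s+2\tau)$.

Given the history that determines $x_t$, an epoch of length at most $3n/2$ ends at time $t$ with probability at most $2/n$. Lemmas 3.3 and 3.2 therefore give
$$\mathbb E\|\nabla f(x_{t_{\sf out}})\|^2\lesssim\frac1{nS}\sum_t\mathbb E\|g_\mu(x_t)\|^2\lesssim\frac\Delta{HS}.$$

*Deterministic lengths, $\sigma\le n^{-1/3}$.* Take $h=\min\{1/\sigma,n^{3/7}\}$ and all lengths equal to $n$. Choose $s$ uniformly from $\{n,2n,\dots,Sn\}$, and choose $t_{\sf out}$ as above. By Lemmas 3.2–3.4,
$$\mathbb E\|\nabla f(x_{t_{\sf out}})\|^2\lesssim\frac1S\Big(\frac\Delta H+\frac{H\Delta}\tau\Big)\lesssim\frac\Delta{HS}.$$

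*Deterministic lengths, $\sigma>n^{-1/3}$.* This is the known bound [3, 4]. To recover it, take $h=n^{1/3}$. Then $\mu\le1$, so $\|\nabla f\|\le2\|g_\mu\|$. Output a uniform iterate among the first $nS$ and apply Lemma 3.2. ∎

**Corollary 4.1.** *If also $\sigma\ge L/\sqrt n$, then SVRG followed by one proximal solve achieves $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ with $\widetilde O(n)+O(n^{2/3}(L^2\sigma)^{1/3}\Delta/\varepsilon^2)$ gradients.*

*Proof.* Take $h=(n/\sigma)^{1/3}$. By Lemma 3.2, a uniform iterate $\widehat x$ among the first $O(n\Delta/h)$ satisfies $\mathbb E\|g_\mu(\widehat x)\|^2\le1/36$.

The function $f+\sigma\|\cdot-\widehat x\|^2$ is $\sigma$-strongly convex, and its gradient at $P_\mu(\widehat x)$ has norm at most $\|g_\mu(\widehat x)\|$. So its minimizer $y$ satisfies $\|\nabla f(y)\|=2\sigma\|y-\widehat x\|\le3\|g_\mu(\widehat x)\|$.

On a $\sigma$-strongly convex average of $O(1)$-smooth functions, SVRG reduces the expected error by a constant factor every $O(n+\sigma^{-2})$ gradients [1, Theorem 2.3]. It therefore reaches root-mean-square distance $1/2$ from $y$ with $\widetilde O(n)$ gradients. ∎

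## 5 Lower Bounds: The Cascade and the Timer

Say that an instance *blocks* a configuration until time $N$ if $\mathbb E\|\nabla f(x_t)\|^2\ge2$ for every $t\le N$, conditionally on the epoch lengths. A successful configuration then has $\Pr[t_{\sf out}\le N]\le1/2$, so $\mathbb E\,t_{\sf out}\ge N/2$.

In this section, $s_1,\dots,s_n\in\{\pm1\}$ are signs that sum to zero.

### 5.1 The Cascade

**Lemma 5.1.** *Every configuration is blocked until each of the following times by an instance in which $f$ is a convex quadratic of at most three variables:*

1. *time $\Delta/(16\alpha)$;*
2. *time $\Omega(\alpha^{5/2}n^2\Delta)$, if $\alpha\ge n^{-4/7}$.*

*Proof.* For the first claim, let every $f_i$ equal $4z^2/\Delta$, and start at $z_0=\Delta/2$. The gradient at time $t$ is $4(1-8\alpha/\Delta)^t$, which is at least $2$ in the stated range.

For the second claim, if $\alpha>2$, then $f_i=z^2/2$ with $z_0=2$ blocks forever. Otherwise, fix a horizon $N\ge2/\alpha$ and a number $D>0$, and let
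$$f_i(z,w,y)=\frac{z^2}{4\alpha N}+\frac\lambda2w^2+\frac{y^2}8+\frac{s_i}4\,w(z+y),\qquad\lambda=\frac{\sqrt\alpha}8.$$
Each $f_i$ is $1$-smooth. Start at $(8ND/n,\ \alpha^{1/4}D,\ 0)$. The updates satisfy
$$\begin{aligned}\mathbb Ew_{t+1}^2&=(1-\alpha\lambda)^2\,\mathbb Ew_t^2+\tfrac{\alpha^2}{16}\mathbb E(z_t-\widetilde z+y_t-\widetilde y)^2,\\ \mathbb Ey_{t+1}^2&=(1-\alpha/4)^2\,\mathbb Ey_t^2+\tfrac{\alpha^2}{16}\mathbb E(w_t-\widetilde w)^2.\end{aligned}\tag{5.1}$$
Also $\mathbb Ey_t=0$ and $\mathbb Ez_t=(1-\frac1{2N})^tz_0$. Let $J=\lceil1/(\alpha\lambda)\rceil$. Then $\alpha\lambda\le1/2$ and $4/\alpha\le J\le n/2$.

Consider times $t\le N$, and call the number of steps since the snapshot the *age*. At ages at least $n/2$, we have $|\mathbb E(z_t-\widetilde z+y_t-\widetilde y)|\ge D$. Applying (5.1) over the last $J$ steps of an epoch shows that every snapshot satisfies
$$\mathbb E\widetilde w^2\gtrsim\alpha^2D^2J\gtrsim\sqrt\alpha D^2.$$
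The initial snapshot satisfies this by construction. There are now two cases.

- At ages at most $2J$, (5.1) gives $\mathbb Ew_t^2\gtrsim\mathbb E\widetilde w^2$. Hence $\mathbb E(\partial_wf)^2\gtrsim\alpha^{3/2}D^2$.
- At any age $j\ge J$, the conditional mean of $w_t$ given the snapshot is $(1-\alpha\lambda)^j\widetilde w$. Hence $\mathbb E(w_t-\widetilde w)^2\gtrsim\sqrt\alpha D^2$. At ages above $2J$, the last $J\ge4/\alpha$ steps of (5.1) then give $\mathbb E(\partial_yf)^2\gtrsim\alpha^{3/2}D^2$.

So $D=C\alpha^{-3/4}$ blocks until time $N$. The initial gap is
$$\frac{16ND^2}{\alpha n^2}+\frac{\alpha D^2}{16}\lesssim\frac N{\alpha^{5/2}n^2}+n^{2/7}.$$
The gap is at most $\Delta$ when $N$ is a small constant times $\alpha^{5/2}n^2\Delta$. This choice has $\alpha N\gtrsim\Delta$, so $N\ge2/\alpha$ holds. ∎

### 5.2 The Timer

**Lemma 5.2.** *Let $\sigma\ge n^{-1/2}$ and $n^{-2/3}\le\alpha\le1$. Every configuration with deterministic epoch lengths is blocked until time $\Omega(\min\{n^{2/3},n\sigma\}\Delta)$.*

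*Proof.* Let $D=512/\sqrt\alpha$. Let $\phi'$ be the piecewise linear function through the points
$$(-D-8/\sigma,\,0),\quad(-D,\,-2),\quad(3D,\,-2),\quad(3D+8,\,0),$$
extended by zero. Then $\phi$ has total drop $8(1/\sigma+D+1)$. Let $S$ be the integer part of $\Delta$ divided by this drop, and define
$$f_i=\sum_{k=0}^{S-1}\Big[\phi(z_k)+\frac{w_k^2}8+s_i\frac{D^2}{64}\,\theta\Big(\frac{z_k}D\Big)\sin\frac{w_k}D\Big].$$
Each $f_i$ is $1$-smooth, $f$ is $\sigma$-nonconvex, and the blocks $(z_k,w_k)$ evolve separately.

The map $z\mapsto z-\alpha\phi'(z)$ is onto and never moves a point left. So we can initialize $z_k\le0$ such that this map brings it to $0$ exactly when epoch $k$ begins. Initialize $w_k=0$. The initial gap is at most $\Delta$.

The signed term has zero gradient for $z_k\le0$. Block $k$ therefore follows the noiseless path until epoch $k$. During that epoch, its estimator is simply its part of $\nabla f_i(x_t)$.

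Fix a time $t$ in epoch $k$, and drop the block index. The noise moves $z$ only when $0<z<D$, and then by at most $D/32$. Thus $z$ stays above $-D$. At the first time $t_1$ with $z\ge D$, we have $z\le2D$, and afterwards $z$ moves right by at most $2\alpha$ per step.

If $t_1>t-1/\alpha$, then $z_t\in[-D,3D]$, so $|\partial_zf|=2$. Otherwise, condition on the history up to $t_1$. For $r\ge t_1$, the inequality $\cos^2u\ge1-u^2$ gives
$$\mathbb Ew_{r+1}^2=\Big(1-\frac\alpha4\Big)^2\mathbb Ew_r^2+\frac{\alpha^2D^2}{64^2}\,\mathbb E\cos^2\frac{w_r}D\ge(1-\alpha)\mathbb Ew_r^2+64\alpha.$$
Hence $\mathbb Ew_t^2\ge64(1-1/e)>32$, and $\mathbb E(\partial_wf)^2\ge2$.

The instance blocks until time $nS-1$, and $S\gtrsim\Delta/(1/\sigma+n^{1/3})$. ∎

## 6 Lower Bounds: The Brake

Assume $\sigma\ge n^{-1/2}$. This section treats SVRG and `Natasha1` together. We allow any predetermined rates $\alpha_t\in[0,n^{-1/2}]$, epochs of at most $2n$ steps, and any division of epochs into sub-epochs. Choices that are random but independent of the sampled components are handled by conditioning.

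In particular, the random iterate at which `Natasha1` restarts can be drawn in advance. This shortens the sub-epoch, and we keep only the *retained* iterates up to that point.

### 6.1 The Construction

Let $b\ge0$ be a $1$-periodic $C^2$ function with $|b'|\le2$ and $b'=2$ on $[0,\frac14]$. Let $\phi'$ equal $-2$ on $(-\infty,K]$, equal $0$ on $[K+1,\infty)$, and be linear in between. For $(v,w)\in\mathbb R\times\mathbb R^{n/2}$, define
$$U(v,w)=\phi(v)+\theta(\|w\|^2-1)\,b(v)+\|w\|^2.$$
This function is $C_1$-smooth for an absolute constant $C_1\ge1$. For $v\le K$, we can write
$$\partial_vU=-r,\qquad\nabla_wU=\ell w,\qquad\text{with }r\in[0,4]\text{ and }\ell\in[2,\ell_{\max}],$$
where $\ell_{\max}$ is an absolute constant. Since $r=2$ whenever $\|w\|\le1$,
$$\|\nabla U\|\ge2\quad\text{on the half-space }v\le K.\tag{6.1}$$

Set $\kappa=2C_1/\sigma$ and $K=\Delta/(3\kappa)\ge2$. Let $\xi_1,\dots,\xi_n$ list the signed standard basis vectors of $\mathbb R^{n/2}$. In the coordinates $x=\kappa\cdot(v,w)$, define
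$$f_i(x)=\kappa U(v,w)+\tfrac{\kappa^2}2\,v\langle\xi_i,w\rangle,\qquad x_0=0.$$
Then each $f_i$ is $1$-smooth, $f$ is $\sigma$-nonconvex, and $\nabla f(x)=\nabla U(v,w)$. The initial gap is $\kappa(2K+1)\le\Delta$.

**Notations.** We analyze the process with $\phi'\equiv-2$, which agrees with the true process until $v$ exceeds $K$.

- Let $a=\alpha_t/\kappa$ and $p=(n/\kappa^2)^{1/3}\gtrsim1$.
- Let $\gamma=0$ for SVRG, and $\gamma=2\sigma\kappa=4C_1$ for `Natasha1`.
- Time indices are mostly suppressed, and $\sum$ denotes a sum over one epoch. Thus $\sum a\le2p^{3/2}$ and $\sum\alpha_t^2\le2$.

With $\xi$ the sampled vector, one step reads
$$\begin{aligned}v^+&=v+ar-a\gamma(v-\widehat v)+\eta,&\qquad\eta&=-\tfrac{\alpha_t}2\langle\xi,w-\widetilde w\rangle,\\ w^+&=w-a\ell w-a\gamma(w-\widehat w)-\delta\xi,&\delta&=\tfrac{\alpha_t}2(v-\widetilde v).\end{aligned}$$

Unrolling the first line gives $v_t-\widetilde v=A_t+M_t$. Here $A_t$ and $M_t$ sum the epoch's earlier terms $ar$ and $\eta$, respectively, with deterministic weights in $[0,1]$.

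If $\gamma=0$, then $A_t$ is nondecreasing. If $\gamma>0$, the contribution of completed sub-epochs to $A_t$ is nondecreasing, and that of the current sub-epoch lies in $[0,4/\gamma]\subseteq[0,1]$. In both cases,
$$0\le A_t\le8p^{3/2},\qquad A_t\ge A_{t'}-1\quad\text{for }t'\le t\text{ in the same epoch}.\tag{6.2}$$

### 6.2 Variance Upper Bound

**Lemma 6.1.** *In every epoch,*

1. $\sum\mathbb E\eta^2\lesssim1$ *and* $\sum\mathbb E(v^+-v)^2\lesssim1$;
2. $\sum a\gamma\,\mathbb E(\widehat v-v)_+\lesssim p$ *and* $\sum a\gamma\,\mathbb E(-\langle w,\widehat w\rangle)_+\lesssim1$.

*Proof.* We first show by induction that $\mathbb E\|w_t\|^2\le Q:=64C_1p^3$ at all times.

Suppose this holds up to the present step. Since $\mathbb E\langle\xi,u\rangle^2=2\|u\|^2/n$, the terms $\mathbb E\eta^2$ so far in the epoch sum to at most $4Q/n$. By (6.2), $\mathbb E(v-\widetilde v)^2\le128p^3+8Q/n$. Using $\alpha_t\kappa\le2C_1$, we get
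$$\mathbb E\|w^+\|^2\le(1-2a)Q+\mathbb E\delta^2\le(1-2a)Q+\tfrac{aC_1}2\big(128p^3+8Q/n\big)\le Q.$$
This completes the induction.

Since $p^3\le n$, we obtain $\sum\mathbb E\eta^2\lesssim1$ and $\sum\mathbb E\delta^2\lesssim n$. Also $\sum a^2\lesssim1$, and $\mathbb E(v-\widehat v)^2\lesssim1$ when $\gamma>0$. This proves part 1.

For part 2, assume $\gamma>0$. Suppose a process $e\ge0$ starts each sub-epoch at zero and satisfies $e^+\le|(1-a\gamma)e+\zeta|$, where $\mathbb E_t\zeta=0$. Squaring and summing gives
$$\sum a\gamma\,\mathbb Ee^2\le\sum\mathbb E\zeta^2.\tag{6.3}$$

First take $e=(\widehat v-v)_+$ and $\zeta=-\eta$. By (6.3) and Cauchy–Schwarz, $\sum a\gamma\,\mathbb Ee\lesssim p^{3/4}\lesssim p$.

Next let $u=\widehat w/\|\widehat w\|$, with $u=0$ if $\widehat w=0$, and let $c_1=\gamma/(\ell_{\max}+\gamma)$. Take $e=(c_1\|\widehat w\|-\langle w,u\rangle)_+$ and $\zeta=\delta\langle\xi,u\rangle$. The required recursion holds because $c_1(\ell+\gamma)\le\gamma$. Moreover $\sum\mathbb E\zeta^2\lesssim1$, and
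$$-\langle w,\widehat w\rangle\le e\|\widehat w\|-c_1\|\widehat w\|^2\le e^2/(4c_1).$$
Apply (6.3) once more. ∎

### 6.3 Analysis for One Full Epoch

Let $W=1/(1+\|w\|^2)$. The next lemma says that far from the snapshot, the process spends little time with $w$ small.

**Lemma 6.2.** *At every step,*
$$aW\le W-\mathbb E_tW^++C\min\Big\{a,\frac1{\kappa^2(v-\widetilde v)^2}\Big\}+\frac2n+2a\gamma(-\langle w,\widehat w\rangle)_+.$$

*Proof.* Let $u=w-a\ell w-a\gamma(w-\widehat w)$ and $W^\circ=1/(1+\|u\|^2)$. Then
$$W^\circ-W=WW^\circ(\|w\|^2-\|u\|^2)\le2a(\ell+\gamma)W^\circ+2a\gamma(-\langle w,\widehat w\rangle)_+.$$
Hence, for an absolute constant $C_2$,
$$aW+W^\circ-W=aW^\circ+(1-a)(W^\circ-W)\le C_2aW^\circ+2a\gamma(-\langle w,\widehat w\rangle)_+.\tag{6.4}$$

Put $Z=1+\|u\|^2+\delta^2$. Averaged over the two signs of the $j$-th basis vector, $W^+$ equals $Z/(Z^2-4\delta^2u_j^2)$. If $u_j^2\le\|u\|^2/2$, this is at most $1/Z+8\delta^2u_j^2/Z^3$. At most one index $j$ fails that condition, and for it we use $W^+\le1$. Therefore
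$$\mathbb E_tW^+\le\frac1Z+\frac{16\delta^2}{nZ^2}+\frac2n\overset{①}\le W^\circ-\frac{\delta^2W^\circ}{2Z}+\frac2n\overset{②}\le W^\circ-\frac14\min\{W^\circ,(\delta W^\circ)^2\}+\frac2n.$$
Step ① holds because $W^\circ-1/Z=\delta^2W^\circ/Z$ and $n\ge32$. Step ② holds because $Z\le2\max\{\delta^2,1/W^\circ\}$.

Add this to (6.4). For large $n$ we have $C_2a\le1/4$, and so
$$C_2aW^\circ-\tfrac14\min\{W^\circ,(\delta W^\circ)^2\}\le\min\{C_2a,\ C_2^2a^2/\delta^2\}.$$
Finally, $a^2/\delta^2=4/(\kappa^2(v-\widetilde v)^2)$ when $a>0$. The case $a=0$ is trivial. ∎

We measure progress only on the stretches where the brake acts. Let $\omega\ge0$ be a fixed $1$-periodic $C^1$ function, supported on $[0,\frac14]+\mathbb Z$, with integral $1$ over a period. In each epoch, define
$$\Xi(v)=\int_{z}^{\max\{v,z\}}\omega,\qquad z=\lceil\widetilde v+3p+1\rceil.$$
Then $\Xi\ge0$, $\Xi(\widetilde v)=0$, $\Xi'$ is $O(1)$-Lipschitz, and
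$$v-\widetilde v\le\Xi(v)+3p+3.\tag{6.5}$$

**Lemma 6.3.** *In every epoch, $\sum\mathbb E\big(\mathbb E_t\Xi(v^+)-\Xi(v)\big)_+\lesssim p$.*

*Proof.* On the support of $\omega$, we have $r=2-2\theta(\|w\|^2-1)\le6W$. Taylor's formula gives
$$\big(\mathbb E_t\Xi(v^+)-\Xi(v)\big)_+\lesssim aW\,\mathbf 1[v-\widetilde v\ge3p+1]+a\gamma(\widehat v-v)_++\mathbb E_t(v^+-v)^2.$$
Lemma 6.1 bounds the total contribution of the last two terms by $O(p)$.

For the first term, call step $t$ *exceptional* if $|M_t|>p$. By Lemma 6.1 and Chebyshev's inequality,
$$\sum a\Pr[t\text{ is exceptional}]\lesssim p^{3/2}/p^2\lesssim p.$$
Let $t_1$ be the first time in the epoch with $A_t\ge2p+1$. At a non-exceptional step, $v-\widetilde v\ge3p+1$ implies $t\ge t_1$. At such a step, $t\ge t_1$ also implies $v-\widetilde v\ge p$, by (6.2).

Sum Lemma 6.2 from the stopping time $t_1$ to the end of the epoch. The $W$ terms telescope in expectation to at most $1$. Using Lemma 6.1 again,
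$$\mathbb E\sum aW\,\mathbf 1[v-\widetilde v\ge3p+1]\lesssim1+\frac n{\kappa^2p^2}+p\lesssim p.\qquad∎$$

## 7 Lower Bounds: Final Theorems

> **Theorem 2.** *Let $n$ be large and even, $L/\sqrt n\le\sigma\le L$, and $L\Delta/\varepsilon^2\ge C_0\sqrt n$. There are an instance of (1.1) and an integer $S$ with*
> $$nS\gtrsim n^{2/3}(L^2\sigma)^{1/3}\Delta/\varepsilon^2$$
> *for which the following holds. Run $S$ epochs of SVRG or `Natasha1`, with predetermined learning rates in $[0,1/(L\sqrt n)]$, predetermined epoch lengths at most $2n$, and any predetermined sub-epochs. With probability at least $9/10$, we have $\|\nabla f\|\ge2\varepsilon$*
>
> - *at every point $\widehat x$ in the convex hull of the retained iterates, and*
> - *at the minimizer of $f+\sigma\|\cdot-\widehat x\|^2$, for every such $\widehat x$.*

*Remark 7.1.* Each epoch costs at least $n$ gradients, so this matches the upper bound of [1, Theorem 1]. The proximal solve there is accurate to distance $O(\varepsilon/L)$. It is covered by applying Theorem 2 with a constant multiple of $\varepsilon$. We make no claim about `Natasha1` with learning rates above $1/(L\sqrt n)$.

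*Proof of Theorem 2.* Use the brake instance. Let $Y_t$ be the current value of $\Xi$ plus its final values in all completed epochs. Then $Y_0=0$ and $Y_t\ge0$. By Lemma 6.3 and optional stopping,
$$\Pr\big[\max_tY_t\ge K/4\big]\lesssim Sp/K.$$
By (6.5), $v_t\le Y_t+S(3p+3)$. Take $S=\lfloor c'K/p\rfloor$ for a small constant $c'$, so that $nS\gtrsim n^{2/3}\sigma^{1/3}\Delta$. With probability at least $9/10$, all retained iterates then satisfy $v\le K/2\le K-1$. The first conclusion follows from (6.1).

Let $y$ be the minimizer in the second conclusion. If its $v$-coordinate is at most $K$, then (6.1) applies again. Otherwise $\|y-\widehat x\|\ge\kappa$, and $\|\nabla f(y)\|=2\sigma\|y-\widehat x\|\ge4$. ∎

> **Theorem 3.** *For large even $n$, $0\le\sigma\le L$, and $L\Delta/\varepsilon^2\ge C_0\sqrt n$, the complexities in Definition 2.1 are*
> $$T_{\rm rand}=\Theta\Big(\big(n^{2/3}(L^2\sigma)^{1/3}+n^{4/7}L\big)\frac\Delta{\varepsilon^2}\Big),\qquad T_{\rm det}=\Theta\Big(\big(\min\{n^{2/3}L,n\sigma\}+n^{4/7}L\big)\frac\Delta{\varepsilon^2}\Big).$$

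*Proof.* The upper bounds are Theorem 1.

Lemma 5.1 blocks every configuration until time $\Omega(n^{4/7}\Delta)$. Its first part does so for $\alpha\le n^{-4/7}$, and its second part for larger $\alpha$. This proves both lower bounds when $\sigma<n^{-1/2}$, so assume $\sigma\ge n^{-1/2}$.

If $\alpha<n^{-2/3}$ or $\alpha>n^{-1/2}$, then Lemma 5.1 blocks until time $\Omega(n^{2/3}\Delta)$, which suffices for both bounds.

For the remaining $\alpha$, Theorem 2 blocks until time $\Omega(n^{2/3}\sigma^{1/3}\Delta)$. If the epoch lengths are deterministic, Lemma 5.2 also blocks until time $\Omega(\min\{n^{2/3},n\sigma\}\Delta)$. ∎

## Appendix A: Other Related Works

Random epoch lengths are an established device for analyzing variance reduction, notably in SCSG [10] and loopless SVRG [11]. Theorem 3 shows that, for epochs of $n$ to $2n$ steps, they can change the exponent of $n$.

The shrinking windows in Lemma 3.4 are in the spirit of last-iterate analyses of SGD [12] and of recursive regularization [13]. Here they occur only in the proof.

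Drori and Shamir [14] prove algorithm-specific stationarity lower bounds for SGD. The timer uses the familiar fact that gradient descent can linger near a saddle point, which Du et al. [15] exploit for a different lower bound.
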